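\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsthm,mathtools}
\usepackage[a4paper, total={6.3in, 8.6in}]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\diff}{\mathrm{d}}
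\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Quasi-Optimal Structure-Preserving Model Reduction for Semilinear Port-Hamiltonian Systems Based on Piecewise Polynomial Approximation Ansatzes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an analogue of C\'ea's lemma for nonlinear structure-preserving model reduction.
The full-order model is a port-Hamiltonian system with quadratic Hamiltonian, a dissipative linear part, and a globally Lipschitz nonlinearity.
The ansatz may be any piecewise polynomial one, such as shifted modes, a low-rank format, or a ReLU decoder.
We construct a time-invariant port-Hamiltonian reduced-order model whose error, for all initial values and all inputs of bounded variation, is at most a multiple of the smallest time-integrated residual of any path in the ansatz set, plus a tolerance which can be made arbitrarily small at fixed order.
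The factor depends only on the product of the time horizon and the Lipschitz constant of the nonlinearity.
The order is linear in the algebraic complexity of the ansatz and the number of ports, and polylogarithmic in the stiffness.
No assumptions on curvature, tangent spaces, or mass matrices are needed.
We also show that the residual cannot be replaced by the distance of the solution from the ansatz set.
The results concern order and accuracy, not the cost of evaluating the model.

\vskip .3truecm
\noindent{\bf AMS(MOS) subject classification:} 41A46, 65L70, 93B11, 93C10
\end{abstract}

\section{Introduction}

The solutions of transport-dominated systems are often far from every subspace of small dimension \cite{OhlR16}.
Model order reduction (MOR) for such systems therefore uses nonlinear ansatzes, see the survey \cite{HesPU26}.
An ansatz is fitted in an offline phase, and a reduced-order model (ROM) then has to find a good approximation online, without knowing the solution of the full-order model (FOM) or the future input.
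If the FOM is a port-Hamiltonian (pH) system, the ROM should be one as well, so that it can be interconnected without generating energy.

Schulze \cite{Sch23} constructs pH ROMs for factorizable and separable ansatzes.
For linear FOMs and separable ansatzes, they minimize a weighted norm of the residual at each instant, and the time integral of that norm bounds the error.
More general ansatzes, in particular neural networks, are posed there as an open problem.
The paper also notes that its theory says nothing about the accuracy which the ROM attains, and that the mass matrix is singular when the amplitudes vanish.
A structure-preserving projection for general approximation maps has since been given in \cite{GlaM26}.

For subspaces, accuracy is well understood: a pH ROM is accurate whenever the subspace is good, see for instance \cite{ChaBG16}.
For nonlinear ansatzes, the general estimates known to us are conditional.
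The quasi-optimality theorem of Lubich \cite{Lub05} has constants which depend on the curvature of the ansatz manifold.
The a priori bound in \cite[Prop.~3.2]{FeiLLN24} allows singular parametrizations, but it requires the time derivative of the solution to be well approximated in \emph{every} tangent space near the solution, and it grows exponentially with the Lipschitz constant of the whole vector field.
The bounds in \cite{ZhaCVP24} are a posteriori.
Guarantees which avoid tangent spaces exist for low-rank formats \cite{BacDS25,BacJSV26}, where they rely on the singular value decomposition.

In this paper we ask whether the existence of \emph{one} good path in the ansatz set is enough.
The answer is affirmative if the ROM may have somewhat more states than the ansatz has parameters.
Our contributions are as follows.

\begin{itemize}
\item For every semilinear pH system as in Section~\ref{sec:problem} and every piecewise polynomial ansatz, Theorem~\ref{thm:main} provides a globally well-posed pH ROM with
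\[
 \max_{[0,T]}\norm{x-\tilde x}\le 153\,e^{8\nu T}\inf_v\Big(\norm{x_0-v(0)}+\int_0^T\norm{\res_v(t)}\,\diff t\Big)+O(\gamma^{-1}).
\]
The infimum runs over all absolutely continuous paths in the ansatz set, $\res_v$ is the residual, and $\nu>0$ is any upper bound for the Lipschitz constant of the nonlinearity.
The input must have bounded variation.
The gain $\gamma$ does not affect the order, and the norm of the linear part affects it only polylogarithmically.
\item The estimate comes from a model which need not be pH, and for which it holds with a smaller constant and without the additive term (Theorem~\ref{thm:semilinear}).
Theorem~\ref{thm:core} also covers stiff nonlinear terms under a sector condition and preserves contractivity.
\item The benchmark cannot be weakened to the snapshot error which is commonly minimized offline.
For a lossless transport system of order $n$ with one port and one shifted mode, every well-posed ROM of order $r\le n/16$ has error at least $1/2$ on some trajectory with snapshot error at most $2\sqrt{r/n}$ (Theorem~\ref{thm:lower}).
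\end{itemize}

Several ingredients are borrowed.
Encoders and decoders built from a random linear map and Kirszbraun's theorem are used for static approximation in \cite{CohDPW22}, and linear embeddings are used to transfer the dynamics on attractors in \cite{EdeFNT94}.
Embedding results of the kind we need appear in \cite{BorJPD17,ZhaK23}.
Random sketches have entered MOR through the projection or least-squares step \cite{BalN19,DonSP25}, whereas here the sketch is the state.
We also use Zarantonello's damped iteration \cite{Zar60}, the translation representation of Lax and Phillips \cite{LaxP67}, and an energy state in the spirit of the energy tanks of robotics \cite{FraSMSM11}.
The use of the Borsuk--Ulam theorem for lower bounds goes back at least to \cite{DeVHM89}, and Theorem~\ref{thm:lower} is a dynamical relative of the failure of $\ell^2$ instance optimality in compressed sensing \cite{CohDD09}.

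Section~\ref{sec:problem} specifies the systems, the ansatzes, and the benchmark, and Section~\ref{sec:prelim} collects the tools.
The main results are proved in Section~\ref{sec:main}.
We apply them to transport-dominated examples in Section~\ref{sec:examples} and conclude in Section~\ref{sec:conclusion}.

\paragraph*{Notation}
Hilbert spaces are real, with inner product $\ip{\cdot,\cdot}$ and norm $\norm{\cdot}$, and $\RR^n$ carries the Euclidean norm.
For a positive definite operator $\Lambda$ we put $\norm{x}_\Lambda^2:=\ip{x,\Lambda x}$.
We write $a_+:=\max\{a,0\}$, and $\Var$ denotes the total variation on $[0,T]$.
The letter $C$ stands for absolute constants which may change from line to line.
Solutions of differential equations are absolutely continuous and satisfy the equation almost everywhere.

\section{Problem Setting}
\label{sec:problem}

We consider pH systems
\begin{equation}\label{eq:fom}
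 \dot x=(J(x)-R(x))x+Bu,\qquad y=B^\top x,\qquad x(0)=x_0\in\RR^n,
\end{equation}
with continuous $J=-J^\top$ and $R=R^\top\ge0$, port matrix $B\in\RR^{n,m}$, and Hamiltonian $\cH(x)=\frac12\norm{x}^2$.
We assume that the system is \emph{semilinear}, i.e.,
\begin{equation}\label{eq:semilinear}
 (J(x)-R(x))x=Ax+N(x),\qquad A+A^\top\le0,\qquad \norm{N(x)-N(x')}\le L\norm{x-x'}
\end{equation}
for all $x,x'\in\RR^n$.
No bound on the matrix $A$ is assumed.
A system $E\dot x=(J-R)Qx+Bu$ with constant $E,Q$ and $E^\top Q=Q^\top E>0$ takes the form \eqref{eq:fom} in the variable $(E^\top Q)^{1/2}x$.
The Euclidean norms of error and residual then become the weighted norms of \cite[Rem.~4.2]{Sch23}.

\begin{definition}[Piecewise polynomial ansatz]
A nonempty subset $\cM$ of a Hilbert space is \emph{of type $(d,k,K)$}, where $d,k,K\ge1$, if it is contained in the union of the images of $K$ polynomial maps on $\RR^d$ of degree at most $k$.
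Its \emph{complexity}, for a system with $m$ ports, is
\[
 d_*:=\log K+(d+m)\log(2k).
\]
\end{definition}

The coefficients of the polynomials are unrestricted, and $\cM$ may have singularities.
Polynomial manifolds and low-rank tensor formats have $K=1$.
A ReLU network with $d$ inputs, $h$ hidden layers of width $w$, and an affine output layer has $k=1$ and $K\le(w+1)^{dh}$.
A separable ansatz $V_{\mathrm s}(p)\alpha$ with $r_\alpha$ amplitudes and $r_p$ shifts, realized by cubic splines with $s$ pieces per shift, is of type $(r_\alpha+r_p,4,s^{r_p})$.

A \emph{path in $\cM$} is an absolutely continuous function $v$ of time with values in $\cM$.
Its residual is $\res_v:=\dot v-Av-N(v)-Bu$, and for $\omega\in\RR$ we set
\begin{equation}\label{eq:eta}
 \eta_\omega(v,t):=e^{\omega t}\norm{x_0-v(0)}+\int_0^te^{\omega(t-s)}\norm{\res_v(s)}\,\diff s .
\end{equation}
The usual residual-based error bound reads $\norm{x(t)-v(t)}\le\eta_L(v,t)$.
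Hence $\inf_v\eta_L(v,t)$ is the best such bound that any method on $\cM$ can obtain, even if it knows the whole solution in advance.
We call a ROM \emph{quasi-optimal} if its error is bounded by a multiple of this infimum, uniformly in $x_0$ and $u$.
Instantaneous residual minimization does not have this property.

\begin{example}[Residual minimization is not quasi-optimal]
Consider $\dot x=e_3u$ in $\RR^3$ with $u=1$ and $x_0=\varepsilon e_1$, $\varepsilon>0$, and the separable ansatz $\alpha\,(1-p^2,\;p-p^2,\;p^2)^\top$.
At $(\alpha,p)=(\varepsilon,0)$ the mass matrix is invertible and the tangent plane is orthogonal to $e_3$.
The residual-minimizing ROM therefore stays at $x_0$, and its error equals $t$.
On the other hand, the path $v(t)=te_3$, given by $\alpha=t$ and $p=1$, has $\eta_0(v,t)=\varepsilon$.
\end{example}

Following \cite{MehM19,Sch23}, we look for a ROM with state $\xi\in\RR^r$ of the form
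\begin{equation}\label{eq:rom}
 \dot\xi+\tilde{\mathfrak r}(\xi)=(\tilde J(\xi)-\tilde R(\xi))\tilde Q\xi+\tilde B(\xi)u,\qquad
 \tilde y=\tilde B(\xi)^\top\tilde Q\xi,\qquad \tilde x=V_{\mathrm r}(\xi)\xi ,
\end{equation}
where $\tilde x$ approximates $x$.
It is a \emph{pH ROM} if $\tilde\cH(\xi):=\cH(V_{\mathrm r}(\xi)\xi)$ and the coefficients satisfy
\begin{equation}\label{eq:romprops}
 \tilde J=-\tilde J^\top,\qquad \tilde R=\tilde R^\top\ge0,\qquad \nabla\tilde\cH(\xi)=\tilde Q\xi,\qquad \tilde{\mathfrak r}(\xi)^\top\tilde Q\xi=0 .
\end{equation}
These conditions imply $\frac{\diff}{\diff t}\cH(\tilde x)\le\tilde y^\top u$.
We depart from \cite{Sch23} in two respects.
The map $V_{\mathrm r}$ only needs to be locally Lipschitz, and it is constructed from $\cM$ instead of parametrizing $\cM$.
Thus $\tilde x$ may leave the ansatz set, and $r$ may exceed $d$.

\section{Preliminaries}
\label{sec:prelim}

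\subsection{Lipschitz Extensions and Stability}

Kirszbraun's theorem \cite{Kir34,Val45} states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

We also use the following consequence of Gronwall's lemma.
Suppose that $f$ satisfies $\ip{f(t,x)-f(t,x'),x-x'}\le\omega\norm{x-x'}^2$ for all arguments.
If $\dot x=f(t,x)$ and $\dot v=f(t,v)+g$, then
\begin{equation}\label{eq:gronwall}
 \norm{x(t)-v(t)}\le e^{\omega t}\norm{x(0)-v(0)}+\int_0^te^{\omega(t-s)}\norm{g(s)}\,\diff s .
\end{equation}

\subsection{Almost Isometric Embeddings}

The next lemma is a variant of results in \cite{BorJPD17,ZhaK23}.
We include a proof because we need a bound which is independent of the ambient dimension.

\begin{lemma}[Embedding of piecewise polynomial cones]\label{lem:embed}
Let $\cC$ be a subset of a Hilbert space $\cX$ which is of type $(d,k,K)$ and closed under multiplication by real numbers.
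For every $\delta\in(0,1)$ there is a bounded linear map $\Phi\colon\cX\to\RR^\ell$ with $\ell\le C\delta^{-2}(\log K+d\log(2k))$ and
\[
 (1-\delta)\norm{x}^2\le\norm{\Phi x}^2\le(1+\delta)\norm{x}^2\qquad\text{for all }x\in\cC .
\]
\end{lemma}

\begin{proof}
The span of $\cC$ is finite-dimensional, so we may assume that $\cX$ is, and that $\cC\neq\{0\}$.
Let $S$ be the set of unit vectors in $\cC$, and consider $P$ points of $S$ with mutual distances at least $\varepsilon\in(0,1]$.
We claim that
\begin{equation}\label{eq:packing}
 \log P\le2\log K+2d\log(64ek/\varepsilon).
\end{equation}
We may assume $\log P\ge d$.
For a standard Gaussian vector $g$, the hyperplane $g^\perp$ strictly separates two given points among the $P$ with probability at least $\varepsilon/\pi$.
By the union bound, there are $h:=\lceil2\pi\varepsilon^{-1}\log P\rceil$ linear functionals under which the $P$ points have distinct sign patterns without zeros.
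By Warren's theorem \cite{War68}, $h\ge d$ polynomials of degree at most $k$ in $d$ variables have at most $(4ekh/d)^d$ such patterns.
Since $h\le8\varepsilon^{-1}\log P$ and $d^{-1}\log P\le2P^{1/(2d)}$, we get $P\le K(64ek/\varepsilon)^d\sqrt P$, which is \eqref{eq:packing}.

Dudley's inequality \cite[Thm.~8.1.3]{Ver18} now gives
\[
 w:=\mathbb E\sup_{x\in S}|\ip{g,x}|\le C\sqrt{\log K+d\log(2k)} .
\]
If $\Phi$ has $\ell$ rows and independent $\mathcal N(0,1/\ell)$ entries, then $\mathbb E\sup_{x\in S}|\norm{\Phi x}-1|\le Cw/\sqrt\ell$ by \cite[Thm.~9.1.1]{Ver18}.
We choose $\ell$ so that this is at most $\delta/3$ and take a realization which does not exceed the mean.
\end{proof}

Randomness is only used to prove this existence statement.
All models below are deterministic.

\section{Quasi-Optimal Model Reduction}
\label{sec:main}

In Section~\ref{sec:commuting} we construct a quasi-optimal model for systems whose transport operator commutes with the operator that measures dissipation.
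Section~\ref{sec:lifting} embeds every semilinear system into one of this kind, and Section~\ref{sec:ph} establishes the pH structure.
The lower bound follows in Section~\ref{sec:lower}.

\subsection{Commuting Transport and Dissipation}
\label{sec:commuting}

Let $\cX=\cX_0\oplus\dots\oplus\cX_q$ be an orthogonal sum of Hilbert spaces with projectors $P_j$.
Let $\Lambda:=\sum_j\lambda_jP_j$ with $\lambda:=\min_j\lambda_j>0$.
We consider
\begin{equation}\label{eq:abstract}
 \dot x=J_0x+\omega x-G(x)+Bu,\qquad x(0)=x_0\in\cX ,
\end{equation}
where $\omega\in\RR$, $B\colon\RR^m\to\cX$ is linear, and $J_0$ is bounded, skew-adjoint, and commutes with every $P_j$.
The map $G$ satisfies, for some $\kappa\ge1$ and all $x,x'\in\cX$, the sector condition
\begin{equation}\label{eq:sector}
 \ip{G(x)-G(x'),x-x'}\ge\norm{x-x'}_\Lambda^2,\qquad
 \norm{G(x)-G(x')}_{\Lambda^{-1}}\le\kappa\norm{x-x'}_\Lambda .
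\end{equation}
Let $\cM\subset\cX$ be of type $(d,k,K)$.
In this subsection, $\res_v$ and $\eta_\omega$ refer to the residual in \eqref{eq:abstract}.

We first pass to a co-moving frame.
Using the functional calculus in the complexification of $\cX$, we round the spectrum of $J_0$ towards zero to the set $\mathrm i\lambda\mathbb Z$.
Since the rounding is an odd function, the result $J_1$ is a real skew-adjoint operator.
It commutes with the $P_j$ and satisfies $\norm{J_0-J_1}\le\lambda$.
The operator $\cT(p):=\exp(pJ_1/\lambda)$ is orthogonal, commutes with $\Lambda$, and is a polynomial in $(\cos p,\sin p)$ of degree at most $\norm{J_0}/\lambda$.
The maps
\[
 G_p(w):=\cT(-p)\big(G(\cT(p)w)-(J_0-J_1)\cT(p)w\big)
\]
satisfy \eqref{eq:sector} with $\kappa_1:=\kappa+1$ in place of $\kappa$.
We put $\Gamma:=\kappa_1^2\Lambda$ and $\delta:=1/(2\kappa_1^2)\le1/8$.
Expanding the square shows that $S_p(w):=w-\Gamma^{-1}G_p(w)$ satisfies
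\begin{equation}\label{eq:contraction}
 \norm{S_p(w)-S_p(w')}_\Lambda^2\le(1-2\delta)\norm{w-w'}_\Lambda^2 .
\end{equation}

Next we define an encoder and a decoder.
Let
\[
 \cA:=\{s\,\cT(p)x\;:\;s,p\in\RR,\ x\in\cM\cup\ran B\},
\]
and let $\cA_i$ be the set of sums of $i$ elements of $\cA$.
If $s$, $\cos p$, and $\sin p$ are treated as independent variables, then $P_j\cA_8$ is covered by $(K+1)^8$ polynomial maps in $8(d+m+3)$ variables of degree at most $k+1+\norm{J_0}/\lambda$.
Lemma~\ref{lem:embed}, applied to $P_j\cA_8$ with the above $\delta$, gives maps $\Phi_j\colon\cX_j\to\RR^\ell$ with a common $\ell$.
By Kirszbraun's theorem there are maps $\cE_j\colon\cX_j\to\RR^\ell$ and $\cD_j\colon\RR^\ell\to\cX_j$ with Lipschitz constants $(1+\delta)^{1/2}$ and $(1-\delta)^{-1/2}$, respectively, such that
\begin{equation}\label{eq:exact}
 \cE_j=\Phi_j\quad\text{on the closure of }P_j\cA_4,\qquad \cD_j\circ\Phi_j=\mathrm{id}\quad\text{on }P_j\cA .
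\end{equation}
For $x\in\cX$ and $z=(z_0,\dots,z_q)\in\RR^{(q+1)\ell}$ we set
\[
 \Phi x:=(\Phi_jP_jx)_j,\qquad \cE(x):=(\cE_j(P_jx))_j,\qquad \cD(z):=\sum_j\cD_j(z_j).
\]
We let $\Lambda$ and $\Gamma$ act on $z$ by multiplying $z_j$ by $\lambda_j$ and $\kappa_1^2\lambda_j$, so that $\Phi\Gamma=\Gamma\Phi$.
As $\cE$ and $\cD$ act blockwise, their Lipschitz bounds hold both for $\norm{\cdot}$ and for $\norm{\cdot}_\Lambda$.

The reduced model is
\begin{equation}\label{eq:core}
\begin{aligned}
 \dot p&=\lambda, & p(0)&=0,\\
 \dot z&=\omega z+\Gamma\big(\cE(S_p(\cD(z)))-z\big)+\Phi\,\cT(-p)Bu,\qquad & z(0)&=\cE(x_0),
\end{aligned}
\end{equation}
with reconstruction $\hat x:=\cT(p)\cD(z)$.
A projection method would apply the derivative of the encoder to the vector field.
In \eqref{eq:core} a difference quotient with the finite step $\Gamma^{-1}$ takes its place, which is why no curvature appears.
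By \eqref{eq:exact}, this quotient is exact in all directions in which a path in $\cM$ can move.

\begin{theorem}[Quasi-optimal MOR for \eqref{eq:abstract}]\label{thm:core}
Under the assumptions of this subsection, the model \eqref{eq:core} has order at most
\[
 C\kappa^4(q+1)\big(\log K+(d+m)\log(2k+\norm{J_0}/\lambda)\big).
\]
For every $x_0\in\cX$ and every locally integrable input, the following assertions hold.
\begin{enumerate}[(i)]
\item The model has a unique global solution.
Its coefficients are locally Lipschitz, and the right-hand side of the equation for $z$ is globally Lipschitz in $z$ with one-sided Lipschitz constant $\omega$.
\item For all $t\ge0$ and all paths $v$ in $\cM$, we have $\norm{x(t)-\hat x(t)}\le\frac94\,\eta_\omega(v,t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The order is $1+(q+1)\ell$, so the bound follows from Lemma~\ref{lem:embed}.

(i) The maps $\cE$, $\cD$, and $G$ are globally Lipschitz, and $\cT$ is smooth and orthogonal.
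This gives the Lipschitz properties and global solvability.
Since $(1+\delta)(1-2\delta)\le1-\delta$, it follows from \eqref{eq:contraction} that $Z_p:=\cE\circ S_p\circ\cD$ is nonexpansive for $\norm{\cdot}_\Lambda$.
Hence
\[
 \ip{z-z',\Gamma(Z_p(z)-Z_p(z'))}\le\kappa_1^2\norm{z-z'}_\Lambda^2=\ip{z-z',\Gamma(z-z')},
\]
which is the one-sided estimate.

(ii) Let $w:=\cT(-p)v$ and $\rho:=\cT(-p)\res_v$, where $p=\lambda t$.
Then $w(t)\in\cA$ and
\[
 \dot w=\omega w-G_p(w)+\cT(-p)Bu+\rho .
\]
At a time where this equation holds, consider
\[
 a:=w+\Gamma^{-1}\big(\dot w-\omega w-\cT(-p)Bu\big)=S_p(w)+\Gamma^{-1}\rho .
\]
The derivative $\dot w$ is a limit of difference quotients, which belong to $\cA_2$, and $\Gamma$ is a scalar on $\cX_j$.
Thus $P_ja$ lies in the closure of $P_j\cA_4$.
From \eqref{eq:exact} we obtain $\cE(a)=\Phi a$ and $\cD(\Phi w)=w$, and therefore
\begin{align*}
 \tfrac{\diff}{\diff t}\Phi w&=\omega\Phi w+\Gamma\big(\cE(a)-\Phi w\big)+\Phi\,\cT(-p)Bu\\
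 &=\omega\Phi w+\Gamma\big(Z_p(\Phi w)-\Phi w\big)+\Phi\,\cT(-p)Bu+g,
\end{align*}
where $g:=\Gamma\big(\cE(S_p(w)+\Gamma^{-1}\rho)-\cE(S_p(w))\big)$.
In each block the scalars $\Gamma$ and $\Gamma^{-1}$ cancel in the Lipschitz estimate, so $\norm{g}\le\sqrt{1+\delta}\,\norm{\res_v}$.
Similarly, $\norm{z(0)-\Phi w(0)}\le\sqrt{1+\delta}\,\norm{x_0-v(0)}$.
By (i) and \eqref{eq:gronwall}, we get $\norm{z(t)-\Phi w(t)}\le\sqrt{1+\delta}\,\eta_\omega(v,t)$ and thus
\[
 \norm{\hat x(t)-v(t)}=\norm{\cD(z(t))-\cD(\Phi w(t))}\le\sqrt{\tfrac{1+\delta}{1-\delta}}\;\eta_\omega(v,t)\le\tfrac54\,\eta_\omega(v,t).
\]
Applying \eqref{eq:gronwall} to \eqref{eq:abstract} gives $\norm{x(t)-v(t)}\le\eta_\omega(v,t)$, and the claim follows.
\end{proof}

\begin{remark}[Scope and robustness]
Condition \eqref{eq:sector} allows stiff nonlinear terms such as strongly monotone quasilinear diffusion.
If it holds for an arbitrary positive definite matrix $\Lambda$ commuting with $J_0$, we may round the eigenvalues of $\Lambda$ down to powers of two.
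This at most doubles $\kappa$ and makes $q$ logarithmic in the condition number of $\Lambda$.
For $\omega<0$ the equation for $z$ is contractive, and a bounded residual gives an error bound which is uniform in time.
By (i), a perturbation of the equation for $z$ has the same effect as a residual of comparable size.
In particular, the small order is not achieved by storing information in the low digits of $z$.
\end{remark}

\subsection{General Semilinear Systems}
\label{sec:lifting}

In \eqref{eq:semilinear} the symmetric and skew-symmetric parts of $A$ need not commute, as is typical for outflow boundaries.
We therefore represent a state by the dissipation it will cause in the future, and we sort this signal into dyadic blocks according to how far ahead it lies.
In this representation the linear dynamics is a translation, up to a coupling between neighboring blocks.

\begin{lemma}[Lifting to the form \eqref{eq:abstract}]\label{lem:lift}
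Let $A+A^\top\le0$ and let $N$ be $1$-Lipschitz.
There are $\cX$, $\Lambda$, $J_0$, and $G$ as in Section~\ref{sec:commuting} with $\lambda\ge1$ and
\[
 q+\kappa+\log(2+\norm{J_0})\le C\log(2+\norm{A}),
\]
and there is a linear map $\cL\colon\RR^n\to\cX$ such that, for all $x\in\RR^n$,
\[
 \tfrac14\norm{x}\le\norm{\cL x}\le\norm{x},\qquad \cL(Ax+N(x))=J_0\cL x+8\cL x-G(\cL x).
\]
\end{lemma}

\begin{proof}
Put $A_1:=A-I_n$ and $a:=\norm{A}+2$.
Let $q$ be the least integer with $h:=2^{-q}\le1/(2a^2)$, so that $q\ge3$ and $ha\le1/4$.
For $s\ge0$ define $(\cO x)(s):=(-A_1-A_1^\top)^{1/2}e^{sA_1}x$.
Then $\int_\sigma^\infty\norm{\cO x}^2\,\diff s=\norm{e^{\sigma A_1}x}^2$ for $\sigma\ge0$.
Since $\norm{e^{\sigma A_1}-I_n}\le\sigma a$, we have
\begin{equation}\label{eq:tail}
 \int_0^\infty\norm{\cO x}^2\,\diff s=\norm{x}^2,\qquad \int_h^\infty\norm{\cO x}^2\,\diff s\ge\tfrac12\norm{x}^2 .
\end{equation}

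\emph{Step 1: The map $\cL$.}
Fix a smooth nondecreasing function $\vartheta$ which equals $0$ on $(-\infty,1/2]$ and $\pi/2$ on $[1,\infty)$.
Let
\[
 \theta_0(s):=\sin\vartheta(s),\qquad \theta_j(s):=\sin\vartheta(2^js)\cos\vartheta(2^{j-1}s)\quad(1\le j\le q),
\]
and let $\chi_j(s):=(s/(1+s))^{1/q}\theta_j(s)$ for $s>0$, extended by zero.
With $g(s):=\max\{1,1/s\}$, we have $2^{j-1}\le g\le2^{j+1}$ on the support of $\chi_j$.
Moreover, $|\chi_j^{(i)}|\le C2^{ij}$ for $i=0,1,2$.
The sum of the $\theta_j^2$ telescopes, which gives
\[
 \phi(s):=\sum_{j=0}^q\chi_j(s)^2=\Big(\frac{s}{1+s}\Big)^{2/q}\sin^2\vartheta(s/h).
\]
Consequently $\phi\le1$, $\phi=0$ on $[0,h/2]$, $\phi\ge1/8$ on $[h,\infty)$, and
\begin{equation}\label{eq:phi}
 \tfrac12\phi'(s)\ge\frac{\phi(s)}{q\,s(1+s)}\ge\frac{g(s)-1}{q}\,\phi(s).
\end{equation}
We set $\cX_j:=L^2(\RR,\RR^n)$, $\lambda_j:=1+2^{j-1}/q$, and
\[
 \cL x:=(\chi_j\cO x)_j,\qquad \cK x:=(\chi_j'\cO x)_j .
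\]
The bounds for $\norm{\cL x}$ follow from \eqref{eq:tail}, and the product rule gives
\begin{equation}\label{eq:intertwine}
 \cL A=\partial_s\cL-\cK+\cL .
\end{equation}

\emph{Step 2: The sector condition on $\ran\cL$.}
Define $G_0\cL x:=\cK x+2\cL x$.
By \eqref{eq:phi},
\[
 \ip{G_0\cL x,\cL x}=\int_0^\infty\big(\tfrac12\phi'+2\phi\big)\norm{\cO x}^2\,\diff s
 \ge\int_0^\infty\Big(1+\frac gq\Big)\phi\,\norm{\cO x}^2\,\diff s\ge\norm{\cL x}_\Lambda^2 .
\]
With $I(\sigma):=\int_\sigma^\infty g\norm{\cO x}^2\,\diff s$, the properties of $\chi_j$ also give
\[
 \norm{\cK x}_{\Lambda^{-1}}^2\le Cq\,I(h/2),\qquad \norm{\cL x}_\Lambda^2\ge\frac{I(h)}{32q}.
\]
To compare the two integrals we use $(\cO x)(s)=(\cO x)(s+h/2)+(\cO(x-e^{hA_1/2}x))(s)$ and \eqref{eq:tail}:
\[
 \int_{h/2}^hg\norm{\cO x}^2\,\diff s\le\frac4h\int_h^{3h/2}\norm{\cO x}^2\,\diff s+ha^2\norm{x}^2\le7I(h).
\]
As $\lambda_j\ge1$, we conclude that $G_0$ satisfies \eqref{eq:sector} on $\ran\cL$ with constant $Cq$.

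\emph{Step 3: Extension to $\cX$.}
Let $\Pi$ be the orthogonal projector onto $\Lambda^{1/2}\ran\cL$ and let $M:=\Lambda^{-1/2}G_0\Lambda^{-1/2}\Pi$.
The operator $M_1:=M-M^*(I-\Pi)+(I-\Pi)$ agrees with $M$ on $\ran\Pi$ and has norm at most $Cq$.
Furthermore,
\[
 \ip{M_1w,w}=\ip{M\Pi w,\Pi w}+\norm{(I-\Pi)w}^2\ge\norm{w}^2 .
\]
Thus $\Lambda^{1/2}M_1\Lambda^{1/2}$ extends $G_0$ to $\cX$ and satisfies \eqref{eq:sector} with constant $Cq$.
We denote it by $G_0$ again.

\emph{Step 4: Bounded transport.}
Let $J_0$ act on each block as the Fourier multiplier which agrees with that of $\partial_s$ for frequencies of modulus at most $\Omega$ and vanishes otherwise.
Then
\[
 \norm{(\partial_s-J_0)\cL x}\le\Omega^{-1}\norm{\partial_s^2\cL x}\le C\Omega^{-1}(h^{-2}+h^{-1}a+a^2)\norm{x},
\]
and this is at most $\norm{\cL x}$ for some $\Omega\le Ch^{-2}$.
Let $\cL^+$ be the pseudoinverse of $\cL$, so that $\norm{\cL^+}\le4$ and $\cL\cL^+$ is an orthogonal projector.
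The map
\[
 N_1(w):=3w+(\partial_s-J_0)\cL\cL^+w+\cL N(\cL^+w)
\]
is $8$-Lipschitz.
Hence $G(w):=G_0w+8w-N_1(w)$ satisfies \eqref{eq:sector} with $\kappa\le Cq$.
The asserted identity follows from \eqref{eq:intertwine}.
\end{proof}

\begin{theorem}[Quasi-optimal MOR for semilinear systems]\label{thm:semilinear}
Consider \eqref{eq:fom}--\eqref{eq:semilinear} and an ansatz set $\cM\subset\RR^n$ of complexity $d_*$.
Let $\nu>0$ with $\nu\ge L$.
Then there is a model
\begin{equation}\label{eq:estimator}
 \dot\zeta=f(\zeta)+F(\zeta)u,\qquad \zeta(0)=\zeta_0(x_0),\qquad \hat x=X(\zeta)
\end{equation}
of order $r_0\le Cd_*\log^6(2+\norm{A}/\nu)$, with locally Lipschitz $f$, $F$, $\zeta_0$, and $X$, which has the following property.
For every $x_0$ and every locally integrable input it has a unique global solution, and
\[
 \norm{x(t)-\hat x(t)}\le9\,\eta_{8\nu}(v,t)
\]
for all $t\ge0$ and all paths $v$ in $\cM$.
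\end{theorem}

\begin{proof}
After rescaling time we may assume $\nu=1$.
By Lemma~\ref{lem:lift}, $\cL x$ solves \eqref{eq:abstract} with $\omega=8$, port operator $\cL B$, and initial value $\cL x_0$.
The set $\cL\cM$ has the same type as $\cM$, and the path $\cL v$ has the residual $\cL\res_v$.
We apply Theorem~\ref{thm:core} and set $\zeta:=(p,z)$ and $X(\zeta):=\cL^+\cT(p)\cD(z)$.
The error bound follows from $\norm{\cL}\le1$ and $\norm{\cL^+}\le4$.
In the bound for the order, $\kappa^4(q+1)$ contributes five logarithmic factors and $\norm{J_0}$ contributes one.
\end{proof}

\subsection{Port-Hamiltonian Structure}
\label{sec:ph}

In the separable ROMs of \cite{Sch23}, the matrix $\tilde Q$ annihilates the path variables.
We use the same block structure.
All states of \eqref{eq:estimator} act as path variables, and a single amplitude $\alpha$ carries the energy.
The difficulty is that $\alpha$ can gain energy only through the ports, so that small errors in the supplied power might accumulate.
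To prevent this, we tilt the mode towards the input whenever the amplitude falls behind.

Assume $r_0+m<n$ and fix $\gamma>0$.
The set $\{B\mu-X(\zeta):\mu\in\RR^m,\ \zeta\in\RR^{r_0}\}$ is a locally Lipschitz image of $\RR^{r_0+m}$ and hence a null set.
Thus there is a vector $x_\gamma$ with $\norm{x_\gamma}\le1/\gamma$ such that $X(\zeta)+x_\gamma\notin\ran B$ for all $\zeta$.
For a state $\xi=(\alpha,\zeta,\mu)\in\RR\times\RR^{r_0}\times\RR^m$ we define
\begin{gather*}
 \varrho:=\norm{X(\zeta)+x_\gamma}>0,\qquad s:=\frac{X(\zeta)+x_\gamma}{\varrho},\qquad \theta:=\min\{1,(1-\alpha/\varrho)_+\},\\
 b:=B\mu,\qquad b_1:=\ip{b,s},\qquad b_\perp:=b-b_1s .
\end{gather*}
Since $s\notin\ran B$, we have $b_\perp\ne0$ whenever $b\ne0$.
The mode is
\begin{equation}\label{eq:mode}
 V(\xi):=\frac{s+w}{\norm{s+w}},\qquad
 w:=\min\{1,\gamma\norm{b}\}\,\frac{\theta\,b_\perp}{\max\{\theta b_1,\norm{b_\perp}\}},
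\end{equation}
with $w:=0$ for $b=0$.
The last fraction is locally Lipschitz for $b\neq0$ and positively homogeneous of degree zero in $b$.
The factor in front of it therefore makes $w$ and $V$ locally Lipschitz everywhere.
Let $R_\alpha:=\gamma(1-\varrho/|\alpha|)$ for $|\alpha|>\varrho$ and $R_\alpha:=0$ otherwise.
The ROM is
\begin{equation}\label{eq:final}
\begin{aligned}
 \dot\alpha&=-R_\alpha\alpha+V(\xi)^\top Bu,\qquad & \alpha(0)&=\norm{x_0},\\
 \dot\zeta&=f(\zeta)+F(\zeta)u, & \zeta(0)&=\zeta_0(x_0),\\
 \dot\mu&=\gamma(u-\mu), & \mu(0)&=0,
\end{aligned}
\end{equation}
with $\tilde x:=V(\xi)\alpha$ and $\tilde y:=B^\top\tilde x$.

\begin{theorem}[Quasi-optimal structure-preserving MOR]\label{thm:main}
Consider the semilinear pH system \eqref{eq:fom}--\eqref{eq:semilinear} and an ansatz set $\cM\subset\RR^n$ of complexity $d_*$.
Let $\nu,\gamma>0$ with $\nu\ge L$.
Then there is a ROM \eqref{eq:rom} with locally Lipschitz coefficients and order
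\[
 r\le C\,d_*\log^6(2+\norm{A}/\nu)
\]
for which the following assertions hold.
\begin{enumerate}[(i)]
\item The ROM satisfies \eqref{eq:romprops}, $\tilde y=B^\top\tilde x$, and $\cH(\tilde x(0))=\cH(x_0)$.
It has a unique global solution for every $x_0$ and every locally integrable input.
\item For every $T>0$, every $x_0$, and every input of bounded variation on $[0,T]$,
\[
 \max_{t\in[0,T]}\norm{x(t)-\tilde x(t)}\le153\,\inf_v\eta_{8\nu}(v,T)+\frac{c_{x,u}}{\gamma}.
\]
The infimum is taken over all paths in $\cM$, and
\[
 c_{x,u}:=17+2\norm{Bu}_{L^\infty}+2\norm{\dot x}_{L^\infty}+4\big(T+\norm{Bu(0)}+\Var(Bu)\big)
\]
does not depend on $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $r_0+m\ge n$, the FOM itself has all the stated properties.
Otherwise we use \eqref{eq:final}.

(i) The system \eqref{eq:final} has the form \eqref{eq:rom} with $V_{\mathrm r}=[\,V\;\,0\;\,0\,]$, $\tilde J=0$, and
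\[
 \tilde Q=\diag(1,0,0),\qquad \tilde R=\diag(R_\alpha,0,0),\qquad
 \tilde{\mathfrak r}=\begin{bmatrix}0\\-f(\zeta)\\ \gamma\mu\end{bmatrix},\qquad
 \tilde B=\begin{bmatrix}V^\top B\\F(\zeta)\\ \gamma I_m\end{bmatrix}.
\]
As $\norm{V}=1$, we have $\tilde\cH=\alpha^2/2$, and \eqref{eq:romprops} follows.
The equations for $\zeta$ and $\mu$ are globally solvable, and $|\alpha(t)|\le\norm{x_0}+\int_0^t\norm{Bu}$ excludes a blow-up of $\alpha$.

(ii) Put
\[
 \varepsilon:=\max_{[0,T]}\norm{x-X(\zeta)}+\frac1\gamma,\qquad
 \varepsilon_1:=\frac{\norm{Bu}_{L^\infty}+\norm{\dot x}_{L^\infty}}{\gamma}.
\]
Then $\norm{x-\varrho s}\le\varepsilon$ on $[0,T]$.
At times when $|\alpha|-\norm{x}>\varepsilon+\varepsilon_1$, we have $|\alpha|-\varrho>\varepsilon_1$ and hence
\[
 \tfrac{\diff}{\diff t}(|\alpha|-\norm{x})\le-\gamma(|\alpha|-\varrho)+\norm{Bu}+\norm{\dot x}\le0 .
\]
Since $\alpha(0)=\norm{x_0}$, it follows that
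\begin{equation}\label{eq:upper}
 |\alpha|\le\norm{x}+\varepsilon+\varepsilon_1\quad\text{on }[0,T].
\end{equation}

Next we bound the deficit $D:=\norm{x}-\alpha$.
Consider a time with $D>7\varepsilon+\varepsilon_1$.
By \eqref{eq:upper} we have $\norm{x}>3\varepsilon$, so $\varrho>2\varepsilon$.
Also $\varrho-\alpha>6\varepsilon$.
The angle $\varphi$ between $x$ and $s$ is acute with $\sin\varphi\le\varepsilon/\varrho<1/2$, and therefore
\[
 \tan\varphi\le2\varepsilon/\varrho\le\theta .
\]
Let $\psi(\tau):=(b_1+\tau\norm{b_\perp})/\sqrt{1+\tau^2}$.
Decomposing $x$ along $s$ and $s^\perp$ gives $\ip{x/\norm{x},b}\le\psi(\tan\varphi)$.
The derivative $\psi'(\tau)$ has the sign of $\norm{b_\perp}-\tau b_1$.
For $b\neq0$, the maximum of $\psi$ on $[0,\theta]$ is thus attained at
\[
 \tau_*=\frac{\theta\norm{b_\perp}}{\max\{\theta b_1,\norm{b_\perp}\}} .
\]
If $\norm{b}\ge1/\gamma$, then \eqref{eq:mode} gives $\ip{V,b}=\psi(\tau_*)\ge\ip{x/\norm{x},b}$.
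If $\norm{b}<1/\gamma$, these two inner products differ by at most $2/\gamma$.
Moreover, $-R_\alpha\alpha\ge0$ because $\alpha<\varrho$, and the pH structure of the FOM gives $\frac{\diff}{\diff t}\norm{x}\le\ip{x/\norm{x},Bu}$.
Altogether,
\[
 \dot D\le2\norm{B(u-\mu)}+2/\gamma\qquad\text{for almost all $t$ with }D(t)>7\varepsilon+\varepsilon_1 .
\]
The function $B\mu$ is the convolution of $Bu$, extended by zero to negative times, with the density $\gamma e^{-\gamma t}$ on $[0,\infty)$.
Hence $\int_0^T\norm{B(u-\mu)}\,\diff t\le\gamma^{-1}(\norm{Bu(0)}+\Var(Bu))$.
As $D(0)=0$, we obtain
\[
 D\le7\varepsilon+\varepsilon_1+\varepsilon_2,\qquad \varepsilon_2:=\tfrac2\gamma\big(T+\norm{Bu(0)}+\Var(Bu)\big).
\]
Together with \eqref{eq:upper}, this yields $|\varrho-\alpha|\le8\varepsilon+\varepsilon_1+\varepsilon_2$.

Finally, $\norm{V-s}\le\norm{w}\le\theta$.
Checking the cases $\alpha<0$, $0\le\alpha\le\varrho$, and $\alpha>\varrho$ shows that $|\alpha|\theta\le|\varrho-\alpha|$.
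Thus
\[
 \norm{\tilde x-x}\le|\alpha|\,\norm{V-s}+|\alpha-\varrho|+\varepsilon\le17\varepsilon+2\varepsilon_1+2\varepsilon_2 .
\]
Since $\eta_{8\nu}(v,t)$ is nondecreasing in $t$, Theorem~\ref{thm:semilinear} gives $\varepsilon\le9\inf_v\eta_{8\nu}(v,T)+1/\gamma$, which completes the proof.
\end{proof}

\begin{remark}[Linear systems]\label{rem:linear}
For a linear FOM we may choose $\nu=1/(8T)$.
The error is then at most $153\,e\inf_v\eta_0(v,T)+c_{x,u}/\gamma$, and the order is at most $Cd_*\log^6(2+T\norm{A})$.
Up to an absolute factor and the tolerance, the ROM thus attains the smallest value which the residual-based error bound takes on any path in the ansatz set.
Note that $\tilde R$ is not a projection of $R$, so the ROM of a lossless system is passive but not necessarily lossless.
\end{remark}

\subsection{A Lower Bound in Terms of the Snapshot Error}
\label{sec:lower}

It is natural to ask whether $\inf_v\eta_\omega(v,T)$ can be replaced by the snapshot error $\max_t\dist(x(t),\cM)$.
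We show that this is impossible, whether or not the ROM preserves any structure.

Let $n$ be odd.
We identify $\RR^n$ with the real trigonometric polynomials of degree at most $(n-1)/2$ on $\RR/\mathbb Z$, equipped with the $L^2$ norm.
In this subsection $\cT(p)x:=x(\cdot-p)$, and $b$ is the Dirichlet kernel normalized by $\norm{b}=1$.
Then $\ip{\cT(p)b,x}=n^{-1/2}x(p)$, and the vectors $\cT(i/n)b$, $i=1,\dots,n$, form an orthonormal basis.
With $\partial$ denoting the spatial derivative, consider the lossless pH system and the ansatz
\begin{equation}\label{eq:ring}
 \dot x=-c\,\partial x+bu,\quad x(0)=0,\quad c:=16n^3,\qquad \cM:=\{\alpha\,\cT(p)b:\alpha,p\in\RR\}.
\end{equation}
For this system and $T=1$, Remark~\ref{rem:linear} gives a pH ROM of order $O(\log^7n)$.

By a \emph{well-posed model of order $r$} we mean a system $\dot z=f(t,z,u)$ in $\RR^r$ with a fixed initial value whose solutions on $[0,1]$ exist, are unique, and depend continuously on $u\in C([0,1])$.
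Its reconstruction $\tilde x(t)$ may be any function of $(t,z(t),u(t))$.

\begin{theorem}[The snapshot error does not control the online error]\label{thm:lower}
For every well-posed model of order $r$ with $1\le r\le n/16$, there is an input $u\in C^1([0,1])$ such that the solution of \eqref{eq:ring} satisfies
\[
 \max_{[0,1]}\norm{x}\le\frac32,\qquad \max_{[0,1]}\dist(x,\cM)\le2\sqrt{\frac rn},\qquad \norm{x(1)-\tilde x(1)}\ge\frac12 .
\]
\end{theorem}

\begin{proof}
The function $w(t):=\cT(-ct)x(t)$ satisfies $\dot w=\cT(-ct)b\,u$ and has the same distance from $\cM$ as $x(t)$.
We divide $[0,1]$ into $c$ periods of length $1/c$.
For $a\in\RR^n$ let
\[
 u_a(t):=cn\,\beta(ct)\ip{\cT(-ct)b,a},\qquad \beta(s):=1-\cos(2\pi ns).
\]
These functions and their derivatives vanish at the ends of the periods, so they can be concatenated to $C^1$ inputs.
During the first fraction $s$ of a period, $u_a$ changes $w$ by $W(s)a$, where the symmetric matrix $W(s)$ is given by $\ip{a,W(s)a}=\int_0^s\beta(\sigma)a(-\sigma)^2\,\diff\sigma$.
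As $a^2$ has degree less than $n$, we have $0\le W(s)\le W(1)=I_n$.

We group the periods into $P:=16n^2$ rounds of $n$ periods and choose vectors $a_1,\dots,a_c$ inductively.
In the last $r$ periods of each round we put $a_j:=0$.
In any other period, the orthogonal complement of the vectors already chosen in the current round has dimension at least $r+1$.
The state of the model at the end of the period is a continuous function of $a$ with values in $\RR^r$.
By the Borsuk--Ulam theorem, the complement contains a vector $a_j$ of norm $1/P$ for which $u_{a_j}$ and $u_{-a_j}$ lead to the same state.
By induction, all inputs which use $u_{\sigma_ja_j}$ in the $j$th period, with arbitrary signs $\sigma_j\in\{-1,1\}$, lead to the same $\tilde x(1)$.

It remains to choose the signs.
Let $\Pi_l$ be the orthogonal projector onto the span of the vectors of round $l$.
It has rank $n-r$.
Averaging over the orthonormal basis, we find a vector $b_*=\cT(i/n)b$ with $P^{-1}\sum_l\norm{b_*-\Pi_lb_*}^2\le r/n$, and hence
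\begin{equation}\label{eq:average}
 \frac1P\sum_{l=1}^P\norm{b_*-\Pi_lb_*}\le\sqrt{\frac rn}.
\end{equation}
Put $m_j:=P\ip{a_j,b_*}\in[-1,1]$.
The sum of $m_ja_j$ over round $l$ equals $\Pi_lb_*/P$, and the sum over part of a round has norm at most $1/P$.
If the signs are independent with means $m_j$, Doob's inequality gives
\[
 \mathbb E\max_{i\le c}\Big\lVert\sum_{j\le i}(\sigma_j-m_j)a_j\Big\rVert^2\le\frac{4c}{P^2}=\frac1{4n}.
\]
We fix signs for which the maximum does not exceed this bound.
By \eqref{eq:average}, the distance of $w(t)$ from the segment $\{\alpha b_*:0\le\alpha\le1\}\subset\cM$ is then at most
\[
 \sqrt{\frac rn}+\frac1{2\sqrt n}+\frac2P\le2\sqrt{\frac rn}\le\frac12
\]
for all $t$, and the same bound holds for $\norm{w(1)-b_*}$.
In particular, $\norm{x(1)}\ge1/2$.
Reversing all signs replaces $x$ by $-x$ and leaves $\tilde x(1)$ unchanged.
For one of these two inputs, the final error is at least $\norm{x(1)}$.
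\end{proof}

\section{Examples}
\label{sec:examples}

We check the assumptions for the two test cases of \cite[sec.~5]{Sch23} and derive a convergence rate for a class of discontinuous inputs.

\subsection{Advection--Diffusion Equation}

The finite element model with Danckwerts boundary conditions in \cite[sec.~5.1]{Sch23} is linear and has one port.
For mesh size $h$, advection speed $c$, and diffusion coefficient $d_0$, inverse estimates give $\norm{A}\le C(ch^{-1}+d_0h^{-2})$.
The ansatz with $r_\alpha$ modes and one spline-interpolated shift with $s$ pieces has $d_*\le C(r_\alpha+\log s)$.
By Remark~\ref{rem:linear}, the quasi-optimality constant is independent of the mesh and of the P\'eclet number.
For $s=O(1/h)$, the order grows only polylogarithmically as $h\to0$, uniformly as $d_0\to0$.

For switched inputs a suitable ansatz can be written down for every linear system.

\begin{corollary}[Exponential convergence for switched inputs]\label{cor:switch}
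Let \eqref{eq:fom} be linear with $m=1$ and $x_0=0$, and let $T,\varepsilon>0$ and $l\in\mathbb N$.
There is a pH ROM of order at most
\[
 C\,l\,\log\big(2+T^2\norm{A}\norm{B}/\varepsilon\big)\,\log^6(2+T\norm{A})
\]
whose error on $[0,T]$ is at most $\varepsilon$ for all inputs $u=\sum_{i=1}^l\alpha_i\mathbf 1_{[t_i,\infty)}$ with $t_i\in[0,T]$ and $\sum_i|\alpha_i|\le1$.
\end{corollary}

\begin{proof}
The step response $\psi(p):=\int_0^pe^{sA}B\,\diff s$ satisfies $\psi'=A\psi+B$, $\norm{\psi'}\le\norm{B}$, and $\norm{\psi''}\le\norm{A}\norm{B}$.
Let $\psi_P$ be its piecewise linear interpolant on $P$ equal subintervals of $[0,T]$.
Then $\norm{\psi_P'-A\psi_P-B}\le2T\norm{A}\norm{B}/P$ almost everywhere.
The separable ansatz $\sum_{i=1}^l\alpha_i\psi_P(p_i)$ is of type $(2l,2,P^l)$.
The path $v(t):=\sum_i\alpha_i\psi_P((t-t_i)_+)$ has $\eta_0(v,T)\le2T^2\norm{A}\norm{B}/P$.
Since $\norm{\dot x}\le\norm{B}$, the number $c_{x,u}$ is bounded uniformly over the input class.
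The claim follows from Remark~\ref{rem:linear} by choosing $P$ and $\gamma$ such that both error terms are at most $\varepsilon/2$.
\end{proof}

The ROM in Corollary~\ref{cor:switch} is not given the switching times.
For comparison, the moving step functions which arise for pure advection cannot be approximated by subspaces of dimension $r$ at a rate faster than $r^{-1/2}$ \cite{OhlR16}.

\subsection{Wildland Fire Model}

In the model of \cite[sec.~5.2]{Sch23}, wind, diffusion, and heat loss form a dissipative linear part.
The nonlinearity is a multiple of the product of the fuel fraction $S$ and an Arrhenius rate, which is a Lipschitz function of the temperature with values in $[0,1]$.
Dividing the rate by $\max\{1,|S|\}$ does not change the solutions which start with $0\le S\le1$.
It preserves the pH formulation, since the proof of $R\ge0$ in \cite{Sch23} only uses that the rate lies in $[0,1]$.
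It also makes the nonlinearity globally Lipschitz, with a constant $L$ which is independent of the mesh, the wind, and the diffusion.
Hence Theorem~\ref{thm:main} applies to the shifted modes used there, and the ROM competes with every choice of front positions and amplitudes.
The factor $e^{8\nu T}$ with $\nu\ge L$ may, however, be large for fast reactions.

\section{Conclusion}
\label{sec:conclusion}

For semilinear pH systems with quadratic Hamiltonian and piecewise polynomial ansatzes, one path with a small residual is enough to guarantee that a single time-invariant pH ROM is accurate.
The ROM depends on the ansatz set and the system, but not on the path or the input.
The price is an order which exceeds the complexity of the ansatz by a polylogarithmic factor, and a tolerance which does not affect the order.
A small snapshot error does not give such a guarantee for any well-posed model of comparable order.
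This suggests fitting ansatzes to the residual rather than to the snapshots alone.

Our construction establishes what is achievable with few states, and it is not yet a practical algorithm.
The constants and the logarithmic powers are large, and we have not studied how to evaluate the Kirszbraun extensions efficiently.
The proof of Theorem~\ref{thm:core} uses only \eqref{eq:exact} and the two Lipschitz bounds, so any encoder and decoder with these properties may be substituted.
Further open questions concern non-quadratic Hamiltonians, algebraic constraints, and the removal of the additive term in Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{BacDS25}
M.~Bachmayr, M.~Dolbeault, and P.~Sachsenmaier.
\newblock Iterative thresholding low-rank time integration.
\newblock arXiv:2507.15848, 2025.

\bibitem{BacJSV26}
M.~Bachmayr, T.~Jin, P.~Sachsenmaier, and F.~Vismara.
\newblock Iterative thresholding low-rank time integration for high-dimensional problems.
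\newblock arXiv:2608.06905, 2026.

\bibitem{BalN19}
O.~Balabanov and A.~Nouy.
\newblock Randomized linear algebra for model reduction. Part I: Galerkin methods and error estimation.
\newblock {\em Adv. Comput. Math.}, 45:2969--3019, 2019.

\bibitem{BorJPD17}
A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis.
\newblock Compressed sensing using generative models.
\newblock In {\em Proceedings of the 34th International Conference on Machine Learning}, pages 537--546, 2017.

\bibitem{ChaBG16}
S.~Chaturantabut, C.~Beattie, and S.~Gugercin.
\newblock Structure-preserving model reduction for nonlinear port-Hamiltonian systems.
\newblock {\em SIAM J. Sci. Comput.}, 38(5):B837--B865, 2016.

\bibitem{CohDD09}
A.~Cohen, W.~Dahmen, and R.~DeVore.
\newblock Compressed sensing and best $k$-term approximation.
\newblock {\em J. Amer. Math. Soc.}, 22(1):211--231, 2009.

\bibitem{CohDPW22}
A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
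\newblock Optimal stable nonlinear approximation.
\newblock {\em Found. Comput. Math.}, 22:607--648, 2022.

\bibitem{DeVHM89}
R.~A. DeVore, R.~Howard, and C.~Micchelli.
\newblock Optimal nonlinear approximation.
\newblock {\em Manuscripta Math.}, 63:469--478, 1989.

\bibitem{DonSP25}
Y.~Dong, P.~Schwerdtner, and B.~Peherstorfer.
\newblock Randomized time stepping of nonlinearly parametrized solutions of evolution problems.
\newblock arXiv:2512.19009, 2025.

\bibitem{EdeFNT94}
A.~Eden, C.~Foias, B.~Nicolaenko, and R.~Temam.
\newblock {\em Exponential Attractors for Dissipative Evolution Equations}.
\newblock Masson, Paris, 1994.

\bibitem{FeiLLN24}
M.~Feischl, C.~Lasser, C.~Lubich, and J.~Nick.
\newblock Regularized dynamical parametric approximation.
\newblock arXiv:2403.19234, 2024.

\bibitem{FraSMSM11}
M.~Franken, S.~Stramigioli, S.~Misra, C.~Secchi, and A.~Macchelli.
\newblock Bilateral telemanipulation with time delays: a two-layer approach combining passivity and transparency.
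\newblock {\em IEEE Trans. Robot.}, 27(4):741--756, 2011.

\bibitem{GlaM26}
S.~Glas and H.~Mu.
\newblock Structure-preserving generalized manifold Galerkin reduction for port-Hamiltonian systems.
\newblock arXiv:2603.08656, 2026.

\bibitem{HesPU26}
J.~S. Hesthaven, B.~Peherstorfer, and B.~Unger.
\newblock Nonlinear model reduction for transport-dominated problems.
\newblock arXiv:2602.01397, 2026.

\bibitem{Kir34}
M.~D. Kirszbraun.
\newblock \"Uber die zusammenziehende und Lipschitzsche Transformationen.
\newblock {\em Fund. Math.}, 22:77--108, 1934.

\bibitem{LaxP67}
P.~D. Lax and R.~S. Phillips.
\newblock {\em Scattering Theory}.
\newblock Academic Press, New York, 1967.

\bibitem{Lub05}
C.~Lubich.
\newblock On variational approximations in quantum molecular dynamics.
\newblock {\em Math. Comp.}, 74:765--779, 2005.

\bibitem{MehM19}
V.~Mehrmann and R.~Morandin.
\newblock Structure-preserving discretization for port-Hamiltonian descriptor systems.
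\newblock In {\em Proceedings of the 58th IEEE Conference on Decision and Control}, pages 6863--6868, 2019.

\bibitem{OhlR16}
M.~Ohlberger and S.~Rave.
\newblock Reduced basis methods: success, limitations and future challenges.
\newblock In {\em Proceedings of the Conference Algoritmy}, pages 1--12, 2016.

\bibitem{Sch23}
P.~Schulze.
\newblock Structure-preserving model reduction for port-Hamiltonian systems based on a special class of nonlinear approximation ansatzes.
\newblock arXiv:2302.06479, 2023.

\bibitem{Val45}
F.~A. Valentine.
\newblock A Lipschitz condition preserving extension for a vector function.
\newblock {\em Amer. J. Math.}, 67:83--93, 1945.

\bibitem{Ver18}
R.~Vershynin.
\newblock {\em High-Dimensional Probability}.
\newblock Cambridge University Press, Cambridge, 2018.

\bibitem{War68}
H.~E. Warren.
\newblock Lower bounds for approximation by nonlinear manifolds.
\newblock {\em Trans. Amer. Math. Soc.}, 133:167--178, 1968.

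\bibitem{Zar60}
E.~H. Zarantonello.
\newblock Solving functional equations by contractive averaging.
\newblock Technical Report 160, Mathematics Research Center, University of Wisconsin, 1960.

\bibitem{ZhaCVP24}
H.~Zhang, Y.~Chen, E.~Vanden-Eijnden, and B.~Peherstorfer.
\newblock Sequential-in-time training of nonlinear parametrizations for solving time-dependent partial differential equations.
\newblock arXiv:2404.01145, 2024.

\bibitem{ZhaK23}
Y.~Zhang and J.~Kileel.
\newblock Covering number of real algebraic varieties and beyond: improved bounds and applications.
\newblock arXiv:2311.05116, 2023.

\end{thebibliography}

\end{document}
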